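# The planar barrier for distributed mean reversion with fixed symmetric weights on a stock network

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online portfolio; Stock network; Mean reversion; Distributed rebalancing; Directed polymer

## Abstract

Stock networks are commonly filtered to a tree or a planar graph. We ask whether trading machines that rebalance capital along such a network can approach the growth rate of the best constant rebalanced portfolio as the number of stocks increases. Returns are assumed independent across periods, with equal means and idiosyncratic volatility $\sigma$.

Consider any planar network, of any size and with any degrees. Suppose the transfer matrix is fixed, symmetric and doubly stochastic, and trades at most a fraction $\tau\sigma^2$ of each position per period, where $\tau\ge1$. We prove that growth falls short of the fully diversified rate by at least $\sigma^2\exp(-C\tau\ln 2\tau)$. The exponent is optimal up to its logarithmic factor, and the result extends to every excluded minor. On networks of linear volume growth, every adaptive long-only rule that moves capital at most one edge per period also suffers a loss independent of size. In contrast, for $m$ independent stocks with sufficiently small bounded returns, three-dimensional tori and rotating pairings lose only $O(1/m)$.

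As a consequence, simple random walk polymers are in very strong disorder at every temperature on all infinite planar graphs of bounded degree and subexponential growth.

## 1. Introduction

An investor who rebalances among many stocks can make wealth grow faster than any one of them. Capital growth theory (Kelly, 1956) measures this gain by the logarithmic growth rate. Cover (1991) called an online strategy universal if it matches the growth rate of the best constant rebalanced portfolio (BCRP). Rebalancing sells recent winners and buys recent losers, so it is the most basic form of mean reversion trading.

Zhong et al. (2024) proposed to carry out mean reversion with trading machines that are linked by a stock network and average through a doubly stochastic matrix. They aimed at a universal strategy, and left the best sub-network size and the best step size for future work. Their machines exchange proposed portfolios and all have the same objective. If the machines start from the same portfolio, the matrix cancels from their update equations (3)–(5). To find out what the network itself contributes, we apply the averaging step to capital. Each machine holds one stock and settles with its neighbors.

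Three questions then arise: (1) which networks deliver the growth rate of the BCRP in a large market; (2) how many stocks a sub-network can put to use at a given step size; and (3) whether weights adapted to past prices can repair a poor network. For markets that are independent across periods and have equal expected returns, we obtain the following answers.

(1) With fixed symmetric weights, every planar network loses a positive amount of growth, bounded below independently of its size, degrees and weights. This covers minimum spanning trees, planar maximally filtered graphs, and more generally every class with an excluded minor. Sparsity is not the cause, since other sparse networks have vanishing loss for independent stocks of small bounded volatility.

(2) Let $\tau\ge1$ be the ratio of the step size to the idiosyncratic variance. For independent two-point returns and large $\tau$, the best planar network with fixed symmetric weights diversifies like a portfolio of between $e^{c\tau}$ and $e^{C\tau\ln2\tau}$ stocks.

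(3) On rings, lines and all networks of linear volume growth, no adaptive long-only rule that moves capital at most one edge per period removes the loss.

The proof treats the portfolio as the posterior law of a hidden particle, and observes that particle a second time through a Gaussian free field. The results concern the transfer of capital, and make no claim about the gradient algorithm of Zhong et al. (2024). The constants are large and have not been optimized.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 defines the strategy and proves the main theorems. Section 5 draws the consequences for network design, and Section 6 concludes. Four auxiliary lemmas are proved in Appendix A.

## 2. Preliminaries

The stocks form the set $V=\{1,\dots,m\}$. We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $J=\mathbf 1\mathbf 1^\top/m$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Shannon entropy $H$ uses natural logarithms.

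In period $k$, the relative price vector is $x(k)\in(0,\infty)^m$, and $D(k)=\operatorname{diag}x(k)$. The holdings at the start of the period are $w(k)$, where $w(1)$ is a fixed probability vector. The cumulative wealth is $S(k)=\mathbf 1^\top w(k+1)$ and the portfolio is $b(k)=w(k)/S(k-1)$. The wealth of the long-only BCRP is $S^*(T)$.

Let $A=(a_{ij})$ be symmetric and stochastic. Its network joins $i\ne j$ when $a_{ij}>0$. Its step size and its energy are

$$\eta(A)=\max_i(1-a_{ii}),\qquad \mathcal E_A(f)=f^\top(I-A)f=\sum_{i<j}a_{ij}(f_i-f_j)^2 .$$

If the network is connected, let $G$ be the pseudoinverse of $I-A$. The vectors $z_i=G^{1/2}e_i$ form the *resistance embedding*, and $\|z_i-z_j\|^2$ is the effective resistance between $i$ and $j$.

For $W\subseteq V$, $\operatorname{Var}_W$ is the variance under the uniform law on $W$. For a vector-valued function it is summed over coordinates. The matrix $A^W$ is obtained by restricting $A$ to $W$ and adding the deleted weights to the diagonal.

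We use two published results.

**Cheeger's inequality** (Levin & Peres, 2017, Chapter 13). If a symmetric stochastic matrix $P$ on a set $U$ has second largest eigenvalue $1-\lambda$, then some nonempty $U'\subset U$ with $|U'|\le|U|/2$ satisfies $\sum_{i\in U',\,j\in U\setminus U'}P_{ij}\le\sqrt{2\lambda}\,|U'|$.

**Line embedding** (Klein et al., 1993; Rabinovich, 2008; see Biswal et al., 2010, Section 4). For every $r\ge3$ there is $c_r>0$ with the following property. Let $d$ be the shortest-path distance of a finite connected graph with nonnegative edge lengths and no $K_r$ minor. For every vertex set $W$, some real function $f$ that is 1-Lipschitz for $d$ satisfies

$$\sum_{i,j\in W}|f_i-f_j|\ge c_r\sum_{i,j\in W}d(i,j).\tag{1}$$

This is usually stated for $W=V$. For general $W$, attach $l$ leaves by zero-length edges to each vertex of $W$, and let $l\to\infty$ along a subsequence.

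## 3. Literature review and related work

### 3.1. Online portfolio strategies

The universal portfolio of Cover (1991) has wealth at least $S^*(T)/(T+1)^{m-1}$ on every price sequence (Cover & Ordentlich, 1996). Mean reversion strategies such as that of Li et al. (2012) instead shift capital toward recent losers. Both families allow capital to move between any two stocks in one period.

### 3.2. Complex networks of stocks

Two standard filters for a correlation network are the minimum spanning tree (Mantegna, 1999) and the planar maximally filtered graph, with its variants of bounded genus (Tumminello et al., 2005). All of these exclude a fixed minor.

The spectral geometry of such graphs was developed by Spielman and Teng (2007) and Biswal et al. (2010). The proof of Theorem 4.2 adapts the flow method of the latter, using a double subdivision as in Korhonen and Lokshtanov (2024). Lemma A.3 is related to the resistance estimate of Jonasson and Schramm (2000) for planar graphs of bounded degree.

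### 3.3. Distributed redistribution and directed polymers

Random growth with redistribution was studied for portfolios by Marsili et al. (1998) and for economies by Bouchaud and Mézard (2000). Total wealth in these models is the partition function of a directed polymer. A positive loss of growth is known there as *very strong disorder*.

Very strong disorder holds at every temperature on $\mathbb Z$ (Comets & Vargas, 2006) and on $\mathbb Z^2$ (Lacoin, 2010). For $\mathbb Z^2$, Berger and Lacoin (2017) and Berger and Nakajima (2026) give sharper estimates than ours. On general graphs, the closest results are those of Cosco et al. (2021, Theorem 2.19) and Kajino et al. (2020, Theorem 1.3). They require uniform sub-Gaussian heat kernel bounds, volume conditions and spectral dimension strictly below two. Cosco et al. (2021, Remark 2.20) note that dimension two is not covered. Our bound includes this critical dimension, and on finite planar networks it needs no hypothesis on heat kernels, volumes or degrees.

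We borrow size-biasing (Birkner, 2004) and fractional moments (Comets & Vargas, 2006) from this literature. Gaussian side observations are familiar from stochastic localization (Eldan, 2020). Theorem 4.4 is a finite-network form of the second moment condition (Bolthausen, 1989), proved with a quadratic potential of the type used by Carmona and Hu (2006). The main new ingredient is Lemma 4.1.

## 4. Model setup

Section 4.1 introduces the relevant property of a network. Section 4.2 defines the strategies and the market, and Section 4.3 analyzes growth rates.

### 4.1. Conductance of stock sub-networks

We say that a symmetric stochastic matrix $A$ has *sub-network conductance at most $\kappa$*, written $\chi(A)\le\kappa$, if every $W\subseteq V$ with $|W|\ge2$ admits a vector $f\in\mathbb R^m$ such that

$$\operatorname{Var}_Wf>0,\qquad \mathcal E_A(f)\le\kappa\operatorname{Var}_Wf.\tag{2}$$

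In electrical terms, every group of stocks, however large, can be given a unit spread of voltages at bounded energy. Restriction can only lower the energy. Hence $\chi(A)\le\kappa$ implies $\chi(A^W)\le\kappa$ for every $W$.

### 4.2. Distributed mean reversion strategy

In each period, machine $i$ earns the return of its stock and passes a fraction $a_{ji}(k)$ of its position to machine $j$. Thus

$$w(k+1)=A(k)D(k)w(k).\tag{3}$$

A *local strategy* on a graph is any rule (3) in which $A(k)$ is column stochastic, is supported on the edges and the diagonal, and is a measurable function of $x(1),\dots,x(k)$.

A *static strategy* uses a single symmetric stochastic matrix $A$. Its net transfer from $i$ to $j$ is $a_{ij}(x_iw_i-x_jw_j)$, so a position is sold when it outgrows its neighbors.

**Assumption 4.1.** There are $\sigma\in(0,1/2]$ and sign vectors $\epsilon(k)$, uniform on $\{-1,1\}^m$, such that the pairs $(x(k),\epsilon(k))$ are independent over $k$ and

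$$\mathbb E[x_i(k)\mid\epsilon(k)]=1+\sigma\epsilon_i(k).$$

This says that the stocks have mean one and some idiosyncratic risk. For example, let $x_i=y_i\xi_i$. Here $y$ is any positive vector of correlated mean-one factors. The $\xi_i$ are positive, have mean one, and are independent of each other and of $y$. Let $\epsilon_i$ record the side of its median on which $\xi_i$ falls, with ties split to make $\epsilon_i$ uniform. Then

$$\mathbb E[x_i\mid\epsilon]=1+\epsilon_i\,\mathbb E|\xi_i-\operatorname{median}\xi_i|.$$

If all these deviations are at least $\sigma$, independent random flips of the signs reduce them to $\sigma$. The special case $x_i=1+\sigma\epsilon_i$ is the *binomial market*.

The next assumption is used only for the benchmark and for the positive results.

**Assumption 4.2.** The $x_i(k)$ are independent over $i$ and $k$, have mean one, and satisfy $|x_i(k)-1|\le\bar\sigma\le1/2$.

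We say that the *loss rate* is at least $\delta$ if $\liminf_T(-T^{-1}\ln S(T))\ge\delta$ almost surely. It is at most $\delta$ if the corresponding limit superior is almost surely at most $\delta$. Under Assumption 4.2, almost surely

$$-\frac{\bar\sigma^2}{m}\le\liminf_T\frac{\ln S^*(T)}T\le\limsup_T\frac{\ln S^*(T)}T\le0.\tag{4}$$

The lower bound follows by applying $\ln(1+y)\ge y-y^2$, valid for $|y|\le1/2$, to the uniform portfolio. The upper bound holds because Cover's wealth is a nonnegative martingale.

A family of strategies is *asymptotically universal* if $\limsup_TT^{-1}\ln(S^*(T)/S(T))$ is almost surely bounded by a constant that tends to zero as $m\to\infty$. By (4), a vanishing loss rate gives this property, and a loss rate bounded away from zero rules it out. A drift or market factor common to all stocks cancels from $S^*/S$.

### 4.3. Convergence analysis

We first prove an information inequality (Lemma 4.1). We then bound the loss of static strategies in terms of $\chi$ (Theorem 4.1), and apply the bound to networks with an excluded minor (Theorem 4.2). Next we treat adaptive strategies (Theorem 4.3). Finally, we give a condition for vanishing loss (Theorem 4.4).

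By Lemma A.1, upper bounds on fractional moments of wealth need only be proved in the binomial market. In that market, define a law $\mathbb Q$ as follows. Draw a hidden stock $X_1$ from $b(1)$. Given the past and $X_k$, draw $\epsilon(k)$ with probabilities $2^{-m}(1+\sigma\epsilon_{X_k})$. Then draw $X_{k+1}$ from column $X_k$ of $A(k)$.

By induction, a given history $\epsilon(1),\dots,\epsilon(k-1)$ occurs together with $X_k=i$ with probability $2^{-m(k-1)}w_i(k)$. Hence $S(k)$ is the $\mathbb Q$-density of the first $k$ sign vectors, and $b(k)$ is the conditional law of $X_k$ given the earlier signs.

Next fix $z_1,\dots,z_m\in\mathbb R^m$ with Gram matrix $G$, and put $s=\sigma^2/12$. For $X$ with law $p$, let $Y=\sqrt s\,z_X+\zeta$, where $\zeta$ is an independent standard Gaussian vector. Define

$$\ell_i(y)=e^{\sqrt s\,z_i^\top y-s\|z_i\|^2/2},\qquad \ell_p=\sum_ip_i\ell_i,\qquad p_i^y=\frac{p_i\ell_i(y)}{\ell_p(y)},$$

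$$F(p)=\mathbb E[\ell_p(\zeta)\ln\ell_p(\zeta)],\qquad q(p)=\mathbb E\|p^Y\|^2=\mathbb E\,p_X^Y .$$

Here $p^Y$ is the posterior law of $X$ given $Y$. The function $F$ is convex and nonnegative, and $F(e_i)=sG_{ii}/2$.

**Lemma 4.1.** *Consider the binomial market, and let $n\ge1$ be an integer. Suppose that*

*(i) $v^\top G(I-A(k))v\le\|v\|^2$ for all $v\in\mathbb R^m$, all $k\le T$ and all sign histories;*

*(ii) $X_1,\dots,X_T$ take values in a set $U$ such that $\sum_{j\in U}e^{-ns\|z_i-z_j\|^2/8}\le e^n$ for all $i\in U$.*

*Then, with entropies taken under $\mathbb Q$,*

$$\mathbb E[S(T)\ln S(T)]\ge\frac{\sigma^2}{4e}\sum_{k=1}^Te^{-(1-1/n)H(X_k)}+F(b(1))-\frac s2\,\mathbb E_{\mathbb Q}\|z_{X_{T+1}}\|^2.\tag{5}$$

**Proof.** *A transfer lowers $F$ only slightly.* Let $A$ be column stochastic and satisfy (i). Fix $p$, and put $\Psi(z)=\mathbb E\ln\ell_p(\sqrt s\,z+\zeta)$. This function is convex, and

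$$F(p)=\sum_ip_i\Psi(z_i),\qquad\nabla\Psi(z_i)=s\,\mathbb E\Big[\sum_jp_j^Yz_j\,\Big|\,X=i\Big].$$

Nonnegativity of relative entropy gives $F(Ap)\ge\mathbb E[\ell_{Ap}(\zeta)\ln\ell_p(\zeta)]=\sum_j(Ap)_j\Psi(z_j)$. Therefore

$$F(Ap)-F(p)\ge\sum_{i,j}p_ia_{ji}\nabla\Psi(z_i)^\top(z_j-z_i)=s\,\mathbb E\big[(p^Y)^\top G(A-I)p^Y\big]\ge-s\,q(p).\tag{6}$$

*A price move raises $F$.* Given $X$, draw $\epsilon$ with probabilities $2^{-m}(1+\sigma\epsilon_X)$, independently of $\zeta$. Let $p^\epsilon$ be the posterior law of $X$ given $\epsilon$, and set

$$\psi(p)=2^{-m}\sum_\epsilon(1+\sigma p^\top\epsilon)\ln(1+\sigma p^\top\epsilon).$$

Pair $\epsilon$ with $-\epsilon$ and use $(1+y)\ln(1+y)+(1-y)\ln(1-y)\ge y^2$. This gives $\psi(p)\ge\sigma^2\|p\|^2/2$.

Relative to the product of the Gaussian and uniform laws, the density of $(Y,\epsilon)$ factors in two ways:

$$\ell_p(Y)\,(1+\sigma\epsilon^\top p^Y)=(1+\sigma\epsilon^\top p)\,\ell_{p^\epsilon}(Y).$$

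Taking expected logarithms, we obtain

$$\mathbb EF(p^\epsilon)-F(p)=\mathbb E\psi(p^Y)-\psi(p)\ge\tfrac12\sigma^2q(p)-\psi(p).$$

Observing $\epsilon$ multiplies any posterior probability by at most $(1+\sigma)/(1-\sigma)\le3$. Hence $\mathbb Eq(p^\epsilon)\le3q(p)$.

Now $b(k+1)=A(k)\,b(k)^{\epsilon(k)}$. Apply (6) for each sign history and use $3s=\sigma^2/4$ to get

$$\mathbb E_{\mathbb Q}\psi(b(k))\ge\tfrac14\sigma^2\,\mathbb E_{\mathbb Q}q(b(k))+\mathbb E_{\mathbb Q}F(b(k))-\mathbb E_{\mathbb Q}F(b(k+1)).\tag{7}$$

The left sides sum to $\mathbb E_{\mathbb Q}\ln S(T)=\mathbb E[S(T)\ln S(T)]$. By convexity, $\mathbb E_{\mathbb Q}F(b(T+1))\le\frac s2\mathbb E_{\mathbb Q}\|z_{X_{T+1}}\|^2$.

*The Gaussian observation removes a fixed fraction of entropy.* Let $X$ take values in $U$, and let $Y_1,\dots,Y_n$ be copies of $Y$ that are independent given $X$. Put $L_j=\prod_l\ell_j(Y_l)$. Bound the conditional entropy by the cross entropy against the law on $U$ proportional to $\sqrt{L_j}$. Jensen's inequality and (ii) give

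$$H(X\mid Y_1,\dots,Y_n)\le\mathbb E\ln\sum_{j\in U}\sqrt{L_j/L_X}\le\ln\max_{i\in U}\sum_{j\in U}e^{-ns\|z_i-z_j\|^2/8}\le n.$$

Mutual information is subadditive over conditionally independent observations. Thus $H(X)-n\le n\,(H(X)-H(X\mid Y))$, that is, $H(X\mid Y)\le(1-1/n)H(X)+1$.

Take $X=X_k$. By Jensen's inequality, and because conditioning lowers entropy,

$$\mathbb E_{\mathbb Q}q(b(k))\ge e^{-H(X_k\mid Y,\epsilon(1),\dots,\epsilon(k-1))}\ge e^{-1-(1-1/n)H(X_k)}.$$

Summing (7) proves (5). ∎

In dimension two, $H(X_k)$ is about $\ln k$. The factor $1-1/n$ turns a harmonic sum in (5) into a power of $T$. This power eventually exceeds the entropy of the hidden walk, and the next theorem converts the excess into a loss of growth.

From now on, $C_0$ is a sufficiently large absolute constant.

**Theorem 4.1.** *Let Assumption 4.1 hold. Let $A$ be symmetric and stochastic, with $\chi(A)\le\kappa$ and $\eta(A)\le\kappa$, where $\kappa\ge\sigma^2$. Put $n=\lceil C_0\kappa/\sigma^2\rceil$. For every $m$ and every initial portfolio, the static strategy has loss rate at least $\sigma^2n^{-30n}$.*

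**Proof.** Note that $n\ge C_0$ and $\kappa\le n$. Let $t$ be the least odd integer with $\kappa t\ge n^{4n}$, and put

$$M=\kappa t\in[n^{4n},n^{5n}],\qquad h=M^{-5},\qquad\theta=1-h,\qquad P=A^t.$$

In the binomial market, define

$$Z=AD(t-1)A\cdots AD(1)A,\qquad Z_i=\mathbf 1^\top Ze_i,\qquad\Lambda_i=\mathbb E[Z_i\ln Z_i].$$

Thus $Z_i$ is the wealth after $t-1$ periods when $b(1)=Ae_i$. We have $\mathbb EZ=P$ and $\mathbb EZ_i^2\le(1+\sigma^2)^t\le e^M$. Since $Z$ and $Z^\top$ have the same law, the matrix $B_{ij}=\mathbb E[Z_{ij}^\theta]$ is symmetric. We will show that $\|B\|\le e^{-h}$.

*Step 1: the average of $\Lambda_i$.* Suppose first that the network is connected, and use its resistance embedding in Lemma 4.1. Condition (i) holds because $G(I-A)=I-J$. By Lemma A.3 and $ns\ge64\kappa$, the sum in (ii) is at most $\sum_ll^{-2}<2$.

Apply (5) with $T=t-1$ and $b(1)=Ae_i$, and average over $i$. By (6), $F(Ae_i)\ge F(e_i)-s$. After averaging, $X_{T+1}$ is uniform. So the last two terms of (5) contribute at least $-s$.

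There are at least $t/3$ indices $k$ with $t/2\le k<t$. For each of them, Lemma A.4 bounds the average of $H(X_k)=H(A^ke_i)$ by $\ln M+63$. Jensen's inequality gives

$$\frac1m\sum_i\Lambda_i\ge\frac{e^{-64}}{12}\,\frac{\sigma^2}{\kappa}\,M^{1/n}-s\ge\frac{e^{-64}}{12}\,n^3-1\ge n^2.\tag{8}$$

Averaging over components removes the assumption of connectedness. The bound also holds for every $A^W$, with the same $t$. We denote the corresponding quantities by $Z_i^W$ and $\Lambda_i^W$.

*Step 2: averages over subsets.* Start the walks of $A$ and $A^W$ at $i\in W$, and couple them until the first walk leaves $W$. Let $\pi_i$ be the probability that it leaves within $t-1$ steps. Since the uniform law is stationary,

$$\sum_{i\in W}\pi_i\le t\sum_{i\in W,\,j\notin W}a_{ij}.$$

Each of $Z_i$ and $Z_i^W$ is an average, over paths, of products of price relatives. Write $Z_i=Z'+Z''$ and $Z_i^W=Z'+Z'''$, where $Z'$ is the contribution of the event of no exit. Then $\mathbb EZ''=\mathbb EZ'''=\pi_i$.

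Let $\phi(y)=y\ln y$. For $\pi_i>0$, the variable $Z'''/\pi_i$ is again an average of such products, so $\mathbb E\phi(Z'''/\pi_i)\le\ln\mathbb E(Z'''/\pi_i)^2\le M$. Superadditivity and convexity of $\phi$ give

$$\Lambda_i\ge\mathbb E\phi(Z')+\phi(\pi_i),\qquad\Lambda_i^W\le\mathbb E\phi(Z')-\phi(1-\pi_i)+M\pi_i.$$

Hence $\Lambda_i\ge\Lambda_i^W-1-M\pi_i$. By (8),

$$\sum_{i\in W}\Lambda_i\ge(n^2-1)|W|-Mt\sum_{i\in W,\,j\notin W}a_{ij}.\tag{9}$$

Let $f\ge0$ be a unit vector. By Cauchy–Schwarz, $\sum_{i<j}a_{ij}|f_i^2-f_j^2|\le\sqrt{2\kappa\,\mathcal E_A(f)}$.

Every eigenvalue $\mu$ of $I-A$ lies in $[0,2\kappa]$ and satisfies $1-(1-\mu)^t\ge\mu/(4\kappa)$. For $\mu\ge1$ this holds because $t$ is odd. For $\mu<1$ it follows from $(1-\mu)^t\le e^{-\mu/(2\kappa)}$. Thus $\mathcal E_A\le4\kappa\,\mathcal E_P$.

Integrating (9) over the level sets $W=\{i:f_i^2>y\}$ now yields

$$\sum_if_i^2\Lambda_i\ge n^2-1-3M^2\sqrt{\mathcal E_P(f)}.\tag{10}$$

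*Step 3: a contraction.* Put $\tilde B_{ij}=P_{ij}^hB_{ij}$. Jensen's inequality gives $\tilde B_{ij}\le P_{ij}$. Hölder's inequality and Lemma A.2 give

$$\sum_j\tilde B_{ji}\le\mathbb EZ_i^\theta\le1-h\Lambda_i+30h^2M^2\le1-h(\Lambda_i-1).$$

If $\mathcal E_P(f)\le M^{-4}$, then symmetry and (10) imply

$$f^\top\tilde Bf\le\sum_if_i^2\sum_j\tilde B_{ji}\le1-h(n^2-5).$$

Otherwise, $f^\top\tilde Bf\le f^\top Pf<1-M^{-4}=1-hM$. The norm of a symmetric nonnegative matrix is attained at a nonnegative vector, so $\|\tilde B\|\le1-h(n^2-5)$.

Let $u=M^{-37}$, and let $P^{[y]}$ retain only the entries of $P$ that are at most $y$. Where $P_{ij}>u$, we have $B_{ij}\le u^{-h}\tilde B_{ij}$. Elsewhere, use $B_{ij}\le P_{ij}^{1-h}$ and sort the entries into dyadic ranges. Entrywise,

$$B\le u^{-h}\Big(\tilde B+\sum_{l\ge0}2^{(l+1)h}P^{[2^{-l}u]}\Big).$$

By Lemma A.4, the sum has norm at most $5M^{-6}\sum_l2^{(l+1)h-l/6}\le h$. Therefore

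$$\|B\|\le\exp\{h(37\ln M-n^2+6)\}\le e^{-h}.$$

*Step 4: iteration.* A block of $t$ periods multiplies the holdings by a diagonal price matrix and then by an independent copy of $Z$. The map $y\mapsto y^\theta$ is subadditive, and $\mathbb Ex_i^\theta\le1$. So the vector $(\mathbb Ew_i^\theta)_i$ after a block is at most $B$ times its value before the block. Since $S^\theta$ is a supermartingale,

$$\mathbb ES(T)^{\theta}\le m\,e^{-h\lfloor T/t\rfloor}\quad\text{for all }T.\tag{11}$$

By Lemma A.1, (11) holds in every market satisfying Assumption 4.1. Markov's inequality and the Borel–Cantelli lemma give a loss rate of at least $h/t=\kappa M^{-6}\ge\sigma^2n^{-30n}$. ∎

The number of stocks does not appear in this rate. It remains to show that the usual filtered networks have bounded sub-network conductance, whatever their weights.

**Theorem 4.2.** *For every $r\ge3$ there is a constant $C_r$ with the following property. Let Assumption 4.1 hold. Let $A$ be symmetric and stochastic, with $\eta(A)\le\tau\sigma^2$ for some $\tau\ge1$, and suppose that its network has no $K_r$ minor. Then the static strategy has loss rate at least*

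$$\sigma^2\exp(-C_r\,\tau\ln2\tau).$$

*In particular, this holds with an absolute constant for all trees and all planar networks.*

**Proof.** By Theorem 4.1, it suffices to show that $\chi(A)\le32r^4c_r^{-2}\,\eta(A)$. Fix $W$ with $|W|\ge2$. If $W$ meets two components, the indicator of one of them satisfies (2). We may therefore assume that the network is connected.

A *routing* is a random simple path whose two endpoints are independent and uniform in $W$. Its *load* is the vector of probabilities that it visits each vertex. The loads form a compact convex set. Let $\omega$ be its point of least norm.

We claim that $\|\omega\|^2\ge1/(2r^4)$. Subdivide every edge of $K_r$ twice, and map the resulting vertices independently and uniformly into $W$. For each edge, independently draw a path from a routing with load $\omega$, conditioned on the prescribed endpoints. The paths of two disjoint edges are independent, so they meet with probability at most $\|\omega\|^2$. There are fewer than $2r^4$ such pairs. If the claim failed, there would be an outcome in which none of them meet.

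In that outcome, take for each original vertex of $K_r$ the union of the paths of its incident edges. These $r$ sets are connected and disjoint. The paths of the middle edges are mutually disjoint, and each meets exactly the two sets that it should join. This gives a $K_r$ minor, and the claim follows.

Give edge $ij$ the length $\omega_i+\omega_j$, and let $d$ be the resulting distance. Let $\omega'$ be the load of a routing along shortest paths. A shortest path between $i\ne j$ has total vertex weight at most $d(i,j)$. The trivial path at $i$ has weight $\omega_i\le d(i,j)$ for any $j\ne i$. Minimality of $\omega$ therefore gives

$$\|\omega\|^2\le\omega^\top\omega'\le\frac2{|W|^2}\sum_{i,j\in W}d(i,j).$$

The function $f$ in (1) then satisfies

$$\operatorname{Var}_Wf\ge\frac{c_r^2\|\omega\|^4}8,\qquad\mathcal E_A(f)\le\sum_{i<j}a_{ij}(\omega_i+\omega_j)^2\le2\eta(A)\|\omega\|^2.$$

The ratio of energy to variance is at most $32r^4c_r^{-2}\eta(A)$. ∎

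Theorem 4.2 keeps the weights fixed. On thinner networks, the loss survives even when the weights are asymmetric and depend on the whole price history.

**Theorem 4.3.** *Let Assumption 4.1 hold. Suppose that every ball of radius $\rho\ge1$ in the network contains at most $\Gamma\rho$ stocks, and put $n=\lceil C_0\Gamma^2/\sigma^2\rceil$. Then every local strategy has loss rate at least $n^{-24n}$.*

**Proof.** Put $T=n^{4n}$, $h=T^{-5}$ and $\theta=1-h$. Work in the binomial market, and first let all capital start at one stock. We may restrict attention to its component. Let $L$ be the unweighted graph Laplacian and $d$ the graph distance. In Lemma 4.1, take

$$G=\tfrac12\big(L+(2T)^{-2}I\big)^{-1/2}(I-J),\qquad z_i=G^{1/2}e_i.$$

*Condition (i).* Let $A$ be any admissible transfer matrix, and put $g=Gv$. Then $g^\top Lg\le\|v\|^2/4$. By Cauchy–Schwarz,

$$v^\top G(I-A)v=\sum_{i,j}v_ia_{ji}(g_i-g_j)\le\|v\|\sqrt{2g^\top Lg}\le\|v\|^2.$$

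*Condition (ii).* Let $U$ be the ball of radius $T$ about the starting stock, and let $i\ne j$ lie in $U$. For $1/d(i,j)\le y\le1$, put $f=(1-y\,d(i,\cdot))_+$. All degrees are at most $\Gamma$, so

$$f_i-f_j=1,\qquad\|f\|^2\le\Gamma/y,\qquad f^\top Lf\le\Gamma^2y.$$

Since $y\ge1/(2T)$, Cauchy–Schwarz gives

$$(e_i-e_j)^\top\big(L+((2T)^{-2}+y^2)I\big)^{-1}(e_i-e_j)\ge\frac1{3\Gamma^2y}.$$

The identity $\lambda^{-1/2}=\frac2\pi\int_0^\infty(\lambda+y^2)^{-1}dy$ now yields $\|z_i-z_j\|^2\ge\ln d(i,j)/(10\Gamma^2)$. The $l$th nearest stock to $i$ has $\max(1,d)\ge l/\Gamma$. As $ns\ge160\Gamma^2$, the sum in (ii) is at most $\sum_l\min(1,\Gamma^2/l^2)\le2\Gamma\le e^n$.

*The last term of (5).* Let $\Pi$ project onto the eigenvectors of $L$ with eigenvalues in $(0,\lambda]$, and suppose that $\mu=\|\Pi e_j\|^2>0$. The unit vector $f=\Pi e_j/\sqrt\mu$ has sum zero, $f_j=\sqrt\mu$ and $f^\top Lf\le\lambda$. A shortest path from $j$ to the set $\{f\le\sqrt\mu/2\}$ has at most $4/\mu$ edges. The energy along it is therefore at least $\mu^2/16$, so $\mu\le4\sqrt\lambda$. Integrating over the spectrum gives

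$$G_{jj}\le\frac12\int_0^{2T}\min(1,4/y)\,dy\le2+2\ln T.$$

We also have $H(X_k)\le\ln(\Gamma T)$ for $k\le T$, and $F\ge0$. Lemma 4.1 gives

$$\mathbb E[S(T)\ln S(T)]\ge\frac{\sigma^2}{4e\Gamma}\,T^{1/n}-\ln T\ge n^2.$$

Moreover, $\mathbb ES(T)^2\le(1+\sigma^2)^T\le e^T$, and at most $\Gamma T$ stocks hold capital after $T$ periods. Hölder's inequality and Lemma A.2 with $M=T$ imply

$$\mathbb E\sum_jw_j(T+1)^\theta\le(\Gamma T)^h\big(1-h(n^2-1)\big)\le e^{-h}.$$

This holds for every starting stock and every adapted sequence of transfer matrices. For general holdings, condition on the past and split the capital according to its location at the start of a block. By subadditivity, $\mathbb E\sum_jw_j^\theta$ contracts by $e^{-h}$ in every block of $T$ periods.

Thus (11) holds with block length $T$. As before, Lemma A.1 and the Borel–Cantelli lemma give a loss rate of at least $h/T=n^{-24n}$. ∎

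We now turn to networks that do diversify. For a deterministic sequence of doubly stochastic matrices and a vector $v$ with sum zero, define

$$|v|_k^2=\sum_{l\ge0}\|A(k+l-1)\cdots A(k)v\|^2,\qquad R=\sup_k\max_{i,j}|e_i-e_j|_k^2,$$

where the term with $l=0$ is $\|v\|^2$. If $A$ is static and $\eta(A)\le1/2$, its eigenvalues are nonnegative. In that case $R$ is at most the largest effective resistance.

**Theorem 4.4.** *Let Assumption 4.2 hold, and let the matrices $A(k)$ be deterministic and doubly stochastic. If $16\bar\sigma^2R\le1$, then the loss rate is at most $2\bar\sigma^2/m$.*

**Proof.** Condition on the periods before $k$. Write $b=b(k)$, $\xi=x(k)-\mathbf 1$ and $y=b^\top\xi$. After the price move, the portfolio is

$$\tilde b=b+\frac v{1+y},\qquad v=\sum_ib_i\xi_i(e_i-b).$$

Any two probability vectors are within $\sqrt R$ of each other in $|\cdot|_k$. Independence gives

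$$\mathbb Ev=0,\qquad\mathbb E|v|_k^2\le\bar\sigma^2R\|b\|^2,\qquad\mathbb Ey^2\le\bar\sigma^2\|b\|^2.$$

Since $1+y\ge1/2$ and $\mathbb E(\tilde b-b)=-\mathbb E[vy/(1+y)]$, it follows that

$$\mathbb E|\tilde b-b|_k^2\le4\bar\sigma^2R\|b\|^2,\qquad|\mathbb E(\tilde b-b)|_k\le2\bar\sigma^2\sqrt R\,\|b\|^2.$$

Put $\Phi_k=|b(k)-\mathbf 1/m|_k^2$. Expanding the square gives $\mathbb E|\tilde b-\mathbf 1/m|_k^2\le\Phi_k+8\bar\sigma^2R\|b\|^2$. On the other hand,

$$|\tilde b-\mathbf 1/m|_k^2=\|\tilde b\|^2-1/m+\Phi_{k+1},\qquad\|\tilde b\|\ge\|b(k+1)\|.$$

Hence

$$\mathbb E\big[\Phi_{k+1}+\|b(k+1)\|^2\big]\le\Phi_k+\tfrac12\|b(k)\|^2+1/m.$$

All terms are bounded. The strong law for martingale differences gives $\limsup_TT^{-1}\sum_{k\le T}\|b(k)\|^2\le2/m$. A second application, with $\ln(1+y)\ge y-y^2$, proves the theorem. ∎

## 5. Consequences for network design

This section applies the theorems to the choice of topology, sub-network size and step size. The conclusions are analytical and use no market data.

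### 5.1. Network topology

**Corollary 5.1.** *Suppose that Assumptions 4.1 and 4.2 hold for every $m$, with the same $\sigma$. A minor-closed class of graphs supports an asymptotically universal family of static strategies if and only if it contains every finite graph.*

**Proof.** If the class omits a graph, it excludes some $K_r$ as a minor. Theorem 4.2 with $\tau=\sigma^{-2}$ bounds the loss below uniformly, and (4) applies. If the class contains all graphs, take $A=J$. ∎

Sparse networks can nevertheless succeed. Each of the following families is asymptotically universal under Assumption 4.2 and the stated restriction.

(1) *Three-dimensional tori.* With edge weights $1/12$, their effective resistances are uniformly bounded (Chandra et al., 1996). Theorem 4.4 applies when $\bar\sigma$ is below an absolute constant.

(2) *Rotating pairings.* Label $m=2^d$ stocks by binary strings. In period $k$, equalize each pair that differs only in coordinate $k\bmod d$. Then $R\le\sum_l2\cdot2^{-l}=4$, so Theorem 4.4 applies for $\bar\sigma\le1/8$. Each period uses only a matching, which supports the preference of Zhong et al. (2024) for a changing network.

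(3) *Directed transfers on a binary tree of depth $d$.* Start at the root. Split capital equally between children for $d$ periods, pass it to parents for $d$ periods, and repeat.

To verify the last example, let $Z$ be the return of one cycle. It is an average over leaves of products of $2d$ price relatives. Two leaves whose last common ancestor has depth $l$ share at most $2l+1$ factors. Hence $\mathbb EZ^2\le\sum_l2^{-l}(5/4)^{2l+1}<6$, and the Paley–Zygmund inequality gives $\mathbb P(Z\ge1/2)\ge1/24$.

Changing one price vector changes $\ln Z$ by at most $\ln3$, so the Efron–Stein inequality gives $\operatorname{Var}\ln Z=O(d)$. By Chebyshev's inequality, $\mathbb E\ln Z\ge-O(\sqrt d)$. The loss rate is therefore $O(d^{-1/2})$. In particular, Theorem 4.2 cannot be extended to all local strategies.

### 5.2. Sub-network size and step size

**Corollary 5.2.** *In the binomial market, let $\sigma^2\le\eta\le1/2$ and $\tau=\eta/\sigma^2$. Every static strategy on a planar network with step size at most $\eta$ has loss rate at least $\sigma^2e^{-C\tau\ln2\tau}$, where $C$ is absolute. Some such strategy on a tree has loss rate at most $4\sigma^22^{-\tau/96}$.*

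**Proof.** The first statement is Theorem 4.2. For the second, take the complete binary tree of depth $d=\lfloor\tau/96\rfloor$, with edge weights $\eta/3$. Then $R\le6d/\eta$ and $m\ge2^d$, so Theorem 4.4 gives the bound. ∎

A centrally rebalanced portfolio of $m$ such stocks loses an amount of order $\sigma^2/m$. The useful size of a planar sub-network is therefore exponential in $\eta/\sigma^2$, up to a logarithmic factor in the exponent. For large $m$, a loss of order $\sigma^2/m$ requires a step size of order at least $\sigma^2\ln m/\ln\ln m$. At fixed volatility this eventually exceeds one, the largest possible step.

### 5.3. Infinite networks

**Corollary 5.3.** *Let an infinite connected graph have bounded degree, subexponential volume growth and no $K_r$ minor for some $r$. Let $(X_k)$ be its simple random walk from a vertex $o$. Let the variables $\xi(k,i)$ be independent, identically distributed and nonconstant, with finite exponential moments. For every $\beta>0$, the normalized partition function*

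$$\mathcal Z_T=\mathbb E^{X}\prod_{k=1}^T\frac{e^{\beta\xi(k,X_k)}}{\mathbb Ee^{\beta\xi}}$$

*satisfies $\limsup_TT^{-1}\ln\mathcal Z_T<0$ almost surely. Here $\mathbb E^X$ averages over the walk only.*

**Proof.** Let $d_i\le\Delta$ be the degrees. Replace each vertex $i$ by $d_i$ copies, and give weight $1/(d_id_j)$ to every pair of copies of adjacent vertices. This matrix is symmetric and stochastic, and its walk projects to the simple random walk. Let $A$ be its restriction to the copies of the ball of radius $T+1$ about $o$, with deleted weights added to the diagonal.

We first bound $\chi(A)$. If $W$ consists of copies of a single vertex, the indicator of one element gives (2) with constant $2\Delta$. Otherwise, apply the proof of Theorem 4.2 to the projection of $W$, using weights $1/\Delta$ on the original ball, and lift the resulting function. Lifting multiplies the energy by $\Delta$ and divides the variance by at most $\Delta$. So $\chi(A)$ is bounded independently of $T$.

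Next construct signs for $x_i(k)=e^{\beta\xi(k,i)}/\mathbb Ee^{\beta\xi}$ as in Section 4.2, with some $\sigma>0$. In each period, give the sign of $i$ to a uniformly chosen copy, and give fresh signs to the other copies. The signs of all copies are independent and uniform. Given them, the mean of $x_i(k)$ is the average of $1+\sigma\epsilon$ over the copies of $i$.

It follows that the conditional mean of $\mathcal Z_T$ is the binomial wealth $S(T)$ on $A$, where $b(1)$ is the law after one step from a copy of $o$. Jensen's inequality and (11) give

$$\mathbb E\mathcal Z_T^\theta\le m\,e^{-h\lfloor T/t\rfloor}.$$

Here $h$ and $t$ do not depend on $T$, and $m=e^{o(T)}$. The Borel–Cantelli lemma completes the proof. ∎

The corollary covers every infinite connected subgraph of $\mathbb Z^2$, including supercritical percolation clusters. The growth condition cannot be dropped, because the 3-regular tree has a weak disorder phase (Cosco et al., 2021, Theorem 2.6).

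## 6. Conclusions

We studied mean reversion in which capital moves along the edges of a stock network, in markets with equal expected returns and idiosyncratic risk. With fixed symmetric weights, trees, planar filtered graphs and all networks with a fixed excluded minor leave a loss of growth that no number of stocks removes. On networks of linear volume growth, the same is true of every adaptive long-only local rule. For independent stocks of small bounded volatility, a third dimension or a rotating network makes the loss vanish as the market grows.

Two questions remain open. The first is whether the factor $\ln2\tau$ can be removed from Theorem 4.2. The second is whether short selling, under a requirement of solvency, can overcome the bound of Theorem 4.3.

## Appendix A. Auxiliary lemmas

**Lemma A.1.** *Under Assumption 4.1, for every local strategy there is a local strategy in the binomial market whose wealth $\bar S$ satisfies $\mathbb ES(T)^\theta\le\mathbb E\bar S(T)^\theta$ for all $T$ and all $0<\theta<1$. A static strategy can keep its matrix.*

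**Proof.** Let $\mathcal F_k$ be generated by $\epsilon(1),\dots,\epsilon(k)$, and put $\bar w(k)=\mathbb E[w(k)\mid\mathcal F_{k-1}]$. Consider the averaged transfers

$$\mathbb E[a_{ji}(k)x_i(k)w_i(k)\mid\mathcal F_k].$$

By independence across periods, their sum over $j$ is $(1+\sigma\epsilon_i(k))\bar w_i(k)$. Their sum over $i$ is $\bar w_j(k+1)$. Normalizing each column gives an admissible $\mathcal F_k$-measurable transfer matrix, where a zero column may be replaced by any admissible one. In the static case this matrix can be taken to be $A$. Finally, $\bar S(T)=\mathbb E[S(T)\mid\mathcal F_T]$, and Jensen's inequality applies. ∎

**Lemma A.2.** *Let $Z>0$ satisfy $\mathbb EZ=1$ and $\mathbb EZ^2\le e^M$, where $M\ge1$. For $0<h\le1/(2M)$,*

$$\mathbb EZ^{1-h}\le1-h\,\mathbb E[Z\ln Z]+30h^2M^2.$$

**Proof.** Let $\mathbb E'$ denote expectation under the law with density $Z$, and put $y=\ln Z$. Then $\mathbb E'e^{|y|}\le e^M+1\le e^{2M}$, so $\mathbb E'e^{|y|/M}\le e^2$. Taylor's formula gives

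$$e^{-hy}\le1-hy+\tfrac12h^2y^2e^{h|y|}\le1-hy+4h^2M^2e^{|y|/M}.$$

Apply $\mathbb E'$ and use $4e^2<30$. ∎

**Lemma A.3.** *Suppose that the network is connected and $\chi(A)\le\kappa$. In the resistance embedding, for each $i$, the $l$th smallest of the numbers $\|z_i-z_j\|^2$, $j\in V$, is at least $\ln l/(4\kappa)$.*

**Proof.** Since $\operatorname{Var}_Wz\le\max_{j\in W}\|z_i-z_j\|^2$, it suffices to prove that $\operatorname{Var}_Wz\ge\ln|W|/(4\kappa)$. We use induction on $|W|$, the case $|W|=1$ being trivial.

Take $f$ from (2), scaled so that $\mathcal E_A(f)=1$ and centered on $W$. Put $v=\operatorname{Var}_Wf\ge1/\kappa$. Up to an additive constant, $f_j$ is the projection of $z_j$ onto the unit vector $(I-A)^{1/2}f$.

Partition $W$ according to the integer $\xi$ nearest to $f/\sqrt v$. The variance of $f$ within each class is at most $v/4$. So the variance between classes is at least $3v/4$ for $f$, and hence also for $z$. In particular, every class is a proper subset of $W$.

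Under the uniform law on $W$, we have $\mathbb E|\xi|\le3/2$. Therefore

$$H(\xi)\le\mathbb E|\xi|+\ln\sum_{l\in\mathbb Z}e^{-|l|}<3.$$

The law of total variance and the induction hypothesis give

$$\operatorname{Var}_Wz\ge\frac3{4\kappa}+\frac{\ln|W|-H(\xi)}{4\kappa}\ge\frac{\ln|W|}{4\kappa}.\qquad∎$$

**Lemma A.4.** *Let $\chi(A)\le\kappa$, $P=A^t$ and $M=\kappa t\ge1$. Then*

$$\frac1m\sum_iH(Pe_i)\le\ln M+63,\qquad\|P^{[u]}\|\le5(Mu)^{1/6}\quad(0<u\le1),$$

*where $P^{[u]}$ retains only the entries of $P$ that are at most $u$.*

**Proof.** We have $\mathcal E_P\le t\,\mathcal E_A$. By (2), the spectral gap of $P^U$ is at most $M/|U|$ whenever $|U|\ge2$. Cheeger's inequality splits off a set $U'$ with $|U'|\le|U|/2$ and cut weight at most $\sqrt{2M/|U|}\,|U'|$.

Starting from any set $W$, split recursively until only singletons remain. Let $\nu(i,j)$ be the size of the smallest set in this hierarchy that contains both $i$ and $j$. For each $i$ and each $N>0$, at most $N$ indices $j$ have $\nu(i,j)\le N$.

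Charge each cut equally to the vertices of its smaller side. Going up the hierarchy, the sets that charge a given vertex at least double in size. Hence

$$\sum_{i,j\in W:\ \nu(i,j)>N}P_{ij}\le2|W|\sqrt{2M/N}\sum_{l\ge0}2^{-l/2}\le10|W|\sqrt{M/N}.\tag{12}$$

This argument applies for $N\ge1$. For $N<1$ the final bound is trivial.

For the entropy bound, take $W=V$. For each $i$, the weights $M^{-1}(1+\nu(i,j)/M)^{-2}$ sum over $j$ to at most one. Bounding entropy by cross entropy and using (12),

$$\frac1m\sum_iH(Pe_i)\le\ln M+2\int_0^\infty\frac{10\,dy}{(1+y)\sqrt y}=\ln M+20\pi.$$

For the norm bound, take $N=M^{1/3}u^{-2/3}$. For every $W$,

$$\sum_{i,j\in W}P_{ij}^{[u]}\le|W|\big(Nu+10\sqrt{M/N}\big)=11(Mu)^{1/3}|W|.$$

Let $f\ge0$ be a unit vector. Integrating over the level sets of $f^2$ gives $\sum_{i,j}P_{ij}^{[u]}\min(f_i,f_j)^2\le11(Mu)^{1/3}$. We also have $\sum_{i,j}P_{ij}\max(f_i,f_j)^2\le2$. By Cauchy–Schwarz, $f^\top P^{[u]}f\le\sqrt{22}\,(Mu)^{1/6}$. ∎
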